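\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{ass}[equation]{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bx}{\bar x}

\begin{document}

\title{Local BFGS convergence on convex functions with a positively curved kink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the unmodified BFGS method, with any Armijo--Wolfe line search, converges locally on a class of convex functions whose nonsmooth set is curved, in any number of variables. The functions have the form $\varphi+\|c\|$, with $\varphi$ and $c$ twice continuously differentiable. At the minimizer we assume quadratic growth, and that $c=0$ regularly defines a positively curved hypersurface of $\R^n$ or of an affine subspace. The region of convergence does not depend on the initial matrix or the line search parameters. Examples include exact penalty functions for one strongly convex constraint with a positive multiplier. For some special families, including linear optimization over a ball, we prove convergence from every starting point.
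\end{abstract}

\section{Introduction}

Powell \cite{powell} showed that the BFGS method with an Armijo--Wolfe line search minimizes every twice continuously differentiable convex function with compact level sets. The same algorithm usually succeeds in experiments on functions that are not differentiable at the minimizer \cite{LO}. The nonsmooth points of such functions typically form curved manifolds, such as the boundary of a feasible region or the surface on which two competing objectives tie.

Most of the theory, however, concerns kinks that are straight. Guo and Lewis \cite{GL} extended Powell's theorem to functions, among them the Euclidean norm, that are nonsmooth only at the minimizer, and they conjectured convergence for $u^2+|v|$. Xie and W\"achter \cite{XW} analyzed a maximum of two affine functions. Gebken \cite{gebken} considered piecewise smooth functions under assumptions on the behavior of the iterates and the matrices.

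The closest earlier work is that of Xie \cite{xie}, who proved the conjecture of Guo and Lewis. He also proved global convergence for a smooth convex function plus a sublinear function centered at the minimizer, and local convergence for convex functions that are smooth on the cells of a polyhedral partition. In each case the kinks near the minimizer are unions of rays issuing from it. For curved kinks, Xie gives an abstract sufficient condition in $\R^n$ and a local convergence theorem for nondegenerate maxima of smooth functions of \emph{two} variables. His counterexamples show that convexity alone guarantees neither global nor local convergence.

To see what is missing, bend the kink in the example of Guo and Lewis:
\begin{equation}\label{bent}
f(u,v)=\|u\|^2+\bigl|\,v-\|u\|^2\bigr|=\max\{v,\;2\|u\|^2-v\}\qquad(u\in\R^{n-1},\ v\in\R).
\end{equation}
This convex function is nonsmooth along a paraboloid. Rays from the minimizer cross the paraboloid transversally, so the radial derivative jumps there. When $n>2$, moreover, each level surface meets the paraboloid in a whole sphere, around which the iterates might conceivably wander without making progress. We show that every BFGS sequence for (\ref{bent}) nevertheless converges to zero.

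Our main result, Theorem~\ref{main}, is local. It concerns convex functions $\varphi+\|c\|$ with $\varphi$ and $c$ of class $C^2$. Suppose that such a function grows quadratically from its minimizer, and that near the minimizer the equation $c=0$ regularly defines a positively curved hypersurface, either of $\R^n$ or of an affine subspace. Then every BFGS sequence starting nearby converges to the minimizer, whatever the initial matrix. For a maximum of two convex $C^2$ functions, at a minimizer of the maximum that minimizes neither piece, just one condition remains: the difference of the two Hessians is definite on the tangent space of the kink. Section~\ref{special} gives global results for quadric kinks and for certain graphs.

Powell's proof bounds the trace of the approximate Hessian, and Xie's proofs test that matrix against vectors or positive semidefinite tensors. We use an \emph{indefinite} test, the tangential equation of a quadric touching the kink. This test does not charge for the gradient jumps. Being indefinite, it need not be bounded below along the sequence, but we recover a sufficient lower bound at those iterations where the observed curvature sets a new record.

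\section{BFGS sequences}

The following definition is from \cite{GL}. Throughout, $U\subset\R^n$ is open and convex, and $\|\cdot\|$ is the Euclidean norm.

\begin{defn}
Let $(x_k)$ be an infinite sequence in $U$ at whose points a function $f\colon U\to\R$ has nonzero gradients $g_k$. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call $(x_k)$ a \emph{BFGS sequence} for $f$ if there are constants $0<\mu<\nu<1$ and a positive definite matrix $H_0$ such that, for all $k$,
\[
H_kg_k\in-\R_+s_k,\qquad f(x_{k+1})\le f(x_k)+\mu g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\nu g_k^Ts_k,
\]
where
\[
H_{k+1}=\Bigl(I-\frac{s_ky_k^T}{s_k^Ty_k}\Bigr)H_k\Bigl(I-\frac{y_ks_k^T}{s_k^Ty_k}\Bigr)+\frac{s_ks_k^T}{s_k^Ty_k}.
\]
\end{defn}

The matrices $H_k$ are all positive definite, so a tail of a BFGS sequence is again a BFGS sequence. We use the positive numbers
\[
\delta_k=-g_k^Ts_k,\qquad \tau_k=s_k^Ty_k,\qquad w_k=\frac1{g_k^TH_kg_k},\qquad \rho_k=\frac{\|y_k\|^2}{\tau_k}.
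\]
The line search conditions read $f(x_k)-f(x_{k+1})\ge\mu\delta_k$ and $\tau_k\ge(1-\nu)\delta_k$. Put
\[
B_k=H_k^{-1}\qquad\mbox{and}\qquad P_k=B_k-w_kg_kg_k^T.
\]
The matrix $P_k$ is positive semidefinite by the Cauchy--Schwarz inequality, and $P_ks_k=0$. Since $s_k=-\delta_kw_kH_kg_k$, the standard update and determinant formulas \cite{BN,NW} become
\begin{equation}\label{update}
B_{k+1}=P_k+\frac{y_ky_k^T}{\tau_k}\qquad\mbox{and}\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\tau_k}{w_k\delta_k^2}.
\end{equation}
Taking traces gives
\begin{equation}\label{trace}
\tr P_N+\sum_{k=1}^Nw_k\|g_k\|^2=\tr P_0+\sum_{k=0}^{N-1}\rho_k.
\end{equation}

The next fact is due to Xie \cite[Theorem 2]{xie}. We include a short proof by a different route.

\begin{lem}\label{growth}
If a BFGS sequence has bounded gradients and its function values are bounded below, then $\frac1N\sum_{k<N}w_k\to\infty$.
\end{lem}

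\begin{proof}
Choose $b>0$ with $B_0\preceq bI$ and $\rho_k\le b/\delta_k$ for all $k$. By (\ref{update}) we have $B_N\preceq b(I+VV^T)$, where $V$ has columns $v_0,\dots,v_{N-1}$ satisfying $\|v_k\|^2\le1/\delta_k$. The number $\det(I+VV^T)$ is the sum of the principal minors of $V^TV$ of orders $0,\dots,n$, and there are at most $(N+1)^n$ of these. Hence, by Hadamard's inequality, some set $S\subset\{0,\dots,N-1\}$ with at most $n$ elements satisfies
\[
\det B_N\le b^n(N+1)^n\prod_{k\in S}\delta_k^{-1}.
\]
Each determinant ratio in (\ref{update}) is at least $(1-\nu)/(w_k\delta_k)$, so
\[
\prod_{k<N}w_k\ \ge\ \frac{(1-\nu)^N\det B_0}{b^n(N+1)^n}\prod_{k<N,\ k\notin S}\delta_k^{-1}.
\]
The Armijo condition gives $\delta_k\to0$, so the $N$th root of the right side tends to infinity. The arithmetic--geometric mean inequality finishes the proof.
\end{proof}

To keep track of where each update takes place, define functions of $x\in\R^n$ by
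\[
G_k(x)=g_k^T(x-x_k),\qquad Y_k(x)=y_k^T(x-x_{k+1}),\qquad E_k(x)=(x-x_k)^TP_k(x-x_k).
\]
The function $E_k$ is nonnegative and vanishes at $x_k$. Because $P_ks_k=0$, it is unchanged when we replace $x_k$ by $x_{k+1}$ in its definition. Thus (\ref{update}) gives
\begin{equation}\label{energy}
E_{k+1}=E_k+\frac{Y_k^2}{\tau_k}-w_{k+1}G_{k+1}^2.
\end{equation}
Evaluated at a fixed reference point, this is essentially the energy identity of \cite[Lemma 2]{xie}. We use it as an identity between quadratic polynomials.

The objective functions we study have the form
\begin{equation}\label{form}
f=\varphi+\|c\|,\qquad\mbox{where $\varphi\colon U\to\R$ and $c\colon U\to\R^m$ are $C^2$ and $1\le m<n$.}
\end{equation}
We call $M=\{x\in U:c(x)=0\}$ the \emph{kink}. We will require $f$ to be convex, but not the two summands.

\subsubsection*{Example: a maximum of two functions}
For $C^2$ functions $f_1$ and $f_2$, the function $\max\{f_1,f_2\}$ has the form (\ref{form}) with $\varphi=\frac12(f_1+f_2)$ and $c=\frac12(f_1-f_2)$. This covers the function (\ref{bent}). It also covers the exact penalty function $f_0+K\max\{0,h\}$ for minimizing $f_0$ subject to $h\le0$, whose kink is the surface $h=0$.

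\subsubsection*{Example: a kink of higher codimension}
For $(u,v,z)\in\R^{n-m}\times\R\times\R^{m-1}$, consider
\[
f(u,v,z)=\|u\|^2+\sqrt{(v-\|u\|^2)^2+\|z\|^2}.
\]
This function is convex, being the maximum of $(1-b)\|u\|^2+bv+e^Tz$ over all unit vectors $(b,e)$. Its kink is a paraboloid of codimension $m$, across which it behaves like the Euclidean norm.

\section{Main result}

We first recall the smooth case.

\begin{thm}[Powell \cite{powell}]\label{powell}
If $f\colon\R^n\to\R$ is convex and $C^2$, with bounded level sets, then $f(x_k)\to\min f$ along every BFGS sequence.
\end{thm}

In place of smoothness we impose a condition on the shape of the kink.

\begin{defn}\label{elliptic}
The kink $M$ is \emph{elliptic} at $\bx\in M$ if the Jacobian $Dc(\bx)$ has rank $m$ and there are affine coordinates $(u,v,z)\in\R^{n-m}\times\R\times\R^{m-1}$, with origin $\bx$, in which $M$ coincides near $\bx$ with a graph $\{(u,q(u),0)\}$, where $q$ is $C^2$ and
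\[
q(0)=0,\qquad\nabla q(0)=0,\qquad\nabla^2q(0)=I.
\]
\end{defn}

When $m=1$ there is no variable $z$. Ellipticity then says that $\nabla c(\bx)\ne0$ and that $\nabla^2c(\bx)$ is positive definite or negative definite on the hyperplane $\nabla c(\bx)^\perp$. When $m>1$, the definition also requires $M$ to lie locally in an affine subspace of dimension $\dim M+1$.

\begin{thm}\label{main}
Let $f$ be a convex function of the form (\ref{form}) whose kink is elliptic at a point $x^*\in M$. Suppose that, for some $\alpha>0$,
\begin{equation}\label{qg}
f(x)\ge f(x^*)+\alpha\|x-x^*\|^2\qquad\mbox{for all $x$ near $x^*$.}
\end{equation}
Then there exists $\epsilon>0$, depending only on $f$, such that every BFGS sequence with $f(x_0)<f(x^*)+\epsilon$ converges to $x^*$.
\end{thm}

The requirement that the iterates be points of differentiability is no obstacle here. Near $x^*$ a line meets $M$ at most twice, whereas the Armijo--Wolfe steps form a set of positive measure \cite{LO}.

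The proof has three parts: estimates for a single step, a convergence criterion, and a geometric construction that verifies the criterion. The first two parts do not use curvature, and take place in the following setting.

\begin{ass}\label{setting}
The function $f$ is convex and has the form (\ref{form}). A BFGS sequence $(x_k)$ for $f$ lies in a compact set $\Omega\subset U$, and $Dc$ has rank $m$ on $M\cap\Omega$.
\end{ass}

In this setting the gradients $g_k$ are bounded and the values $f(x_k)$ decrease to a finite limit $\bar f$, so Lemma~\ref{growth} applies. We write $\Gamma$ for the compact set of cluster points of $(x_k)$ that lie in $M$. Since $f$ is nondifferentiable on $M\cap\Omega$, the numbers
\[
\gamma_k=\|c(x_k)\|
\]
are positive. The letter $C$ denotes positive constants that may change from line to line but do not depend on the iteration indices.

If $M\cap\Omega$ is nonempty, we can choose points $\xi_k\in M$ with
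\begin{equation}\label{foot}
\|x_k-\xi_k\|\le C\gamma_k,
\end{equation}
all lying in a compact subset of $U$ on which $Dc$ has rank $m$. Indeed, the implicit function theorem supplies such points for iterates in a small neighborhood of any point of $M\cap\Omega$. Finitely many of these neighborhoods cover $M\cap\Omega$. On the rest of $\Omega$ the function $\|c\|$ is bounded away from zero, so any point of $M\cap\Omega$ will do. For $\xi\in M$, let $\Pi_\xi$ be the orthogonal projection onto the tangent space $\ker Dc(\xi)$.

The next lemma converts an upper model for $f$ into secant estimates. The device is classical for smooth convex functions, and a radial version appears in \cite[Section 3.2]{xie}.

\begin{lem}\label{secant}
Under Assumption~\ref{setting}, we have $\gamma_{k+1}\rho_k\le C$ for all $k$. If $M\cap\Omega$ is nonempty, we also have $\|\Pi_{\xi_{k+1}}y_k\|^2\le C\tau_k$.
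\end{lem}

\begin{proof}
Write $J=Dc(x_{k+1})$ and $\gamma=\gamma_{k+1}$. Concavity of the square root gives
\[
\|a+e\|\le\|a\|+\frac{a^Te}{\|a\|}+\frac{\|e\|^2}{2\|a\|}\qquad(a\ne0).
\]
Combine this inequality with the Taylor expansions of $\varphi$ and $c$. For all vectors $d$ in a ball about zero that does not depend on $k$, we obtain
\[
f(x_{k+1}+d)\le f(x_{k+1})+g_{k+1}^Td+C\|d\|^2+\frac{\|Jd\|^2}{2\gamma}.
\]
On the other hand, two applications of convexity give
\[
f(x_{k+1}+d)\ge f(x_k)+g_k^T(s_k+d)\ge f(x_{k+1})-\tau_k+g_k^Td.
\]
Therefore
\begin{equation}\label{model}
-y_k^Td\le\tau_k+C\|d\|^2+\frac{\|Jd\|^2}{2\gamma}.
\end{equation}
The quantities $y_k$, $J$ and $\gamma$ are bounded. Take $d=-\theta\gamma y_k$, with a small constant $\theta>0$. Then $\theta\gamma\|y_k\|^2\le\tau_k+C\theta^2\gamma\|y_k\|^2$, which proves the first estimate.

Next take $d=-\theta\,\Pi_{\xi_{k+1}}y_k$. Since $Dc(\xi_{k+1})d=0$, inequality (\ref{foot}) gives $\|Jd\|\le C\gamma\|d\|$. Thus (\ref{model}) becomes $(\theta-C\theta^2)\|\Pi_{\xi_{k+1}}y_k\|^2\le\tau_k$, which proves the second estimate.
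\end{proof}

Our test objects are quadratic forms $\Phi$ on the $(n+1)$-dimensional space of affine functions $\ell\colon\R^n\to\R$. Write $X=(x,1)$. Each affine function is $\ell(x)=l^TX$ for a unique vector $l$, and $\Phi(\ell)=l^TAl$ for a symmetric matrix $A$. Each polynomial of degree at most two is $E(x)=X^TSX$ for a unique symmetric matrix $S$, and we define $\langle E,\Phi\rangle=\tr(SA)$. This pairing is linear in $E$ and satisfies
\[
\langle\ell^2,\Phi\rangle=\Phi(\ell).
\]

\begin{defn}\label{certificate}
A \emph{certificate} for $\Gamma$ consists of a neighborhood $\Lambda$ of $\Gamma$ in $M$ and a bounded family of quadratic forms $\Phi_\zeta$, indexed by $\zeta\in\Lambda$, with the following properties. For some constants $C,\kappa>0$, every $\zeta\in\Lambda$ and every affine function $\ell$ satisfy
\begin{enumerate}
\item[(a)] $\Phi_\zeta(\ell)\ge0$ if $\ell(\zeta)=0$;
\item[(b)] $\Phi_\zeta(\ell)\le C\|\Pi_\xi\nabla\ell\|^2$ if $\xi\in\Lambda$ and $\ell(\xi)=0$;
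\item[(c)] $\Phi_\zeta(\ell)\ge\kappa$ if $\xi\in\Gamma$, $\ell(\xi)=0$, and $\nabla\ell\in\partial f(\xi)$.
\end{enumerate}
\end{defn}

A certificate involves only points of the kink. Nothing is required at cluster points off the kink, and the sequence is not assumed to converge.

\begin{prop}\label{criterion}
Under Assumption~\ref{setting}, if $\bar f>\inf f$, then $\Gamma$ is nonempty and has no certificate.
\end{prop}

\begin{proof}
Fix $x\in U$ with $f(x)<\bar f$. Convexity gives $\bar f-f(x)\le\|g_k\|\,\|x_k-x\|$, so the gradients are bounded away from zero. By (\ref{trace}) and Lemma~\ref{growth}, the sequence $(\rho_k)$ is unbounded.

Call $N\ge1$ a \emph{record} if $\rho_{N-1}\ge\rho_k$ for all $k<N$. There are infinitely many records, and $\rho_{N-1}\to\infty$ along them. Lemma~\ref{secant} then gives $\gamma_N\to0$ along the records, so $\Gamma$ is nonempty. That lemma and (\ref{trace}) also give
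\begin{equation}\label{record}
\gamma_N\tr P_N\le\gamma_N(\tr P_0+N\rho_{N-1})\le CN\qquad\mbox{for every record $N$.}
\end{equation}

Suppose that $\Gamma$ has a certificate. We show that $\sum_{j\le N}w_j\le CN$ for all large records $N$, contradicting Lemma~\ref{growth}. All constants below are independent of $\zeta\in\Lambda$. Boundedness of the forms, together with (\ref{foot}), implies
\begin{equation}\label{shift}
\bigl|\Phi_\zeta\bigl(p^T(\cdot-x_k)\bigr)-\Phi_\zeta\bigl(p^T(\cdot-\xi_k)\bigr)\bigr|\le C\gamma_k\|p\|^2\qquad(p\in\R^n).
\end{equation}

\smallskip
\emph{Step 1: choosing a threshold.} We claim that there exist $\eta>0$ and $k_0$ such that every index $a\ge k_0$ with $\gamma_a\le\eta$ satisfies $\xi_a\in\Lambda$ and
\begin{equation}\label{good}
j\ge a\ \mbox{ and }\ |G_j(x_a)|\le\eta\quad\Longrightarrow\quad\Phi_\zeta(G_j)\ge\frac\kappa2\ \mbox{ for all }\zeta\in\Lambda.
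\end{equation}
Otherwise there are counterexamples with $a\to\infty$ and $\eta\to0$. Along a subsequence, $x_a$ and $\xi_a$ converge to a point $\xi\in\Gamma$. Then $\xi_a\in\Lambda$ eventually, so it must be (\ref{good}) that fails. Along a further subsequence, the offending functions $G_j$ converge to an affine function $G$ with $G(\xi)=0$. Convexity gives $G_j\le f-f(x_j)$ on $U$, and so $G\le f-\bar f=f-f(\xi)$. Thus $\nabla G\in\partial f(\xi)$, and (c) gives $\Phi_\zeta(G)\ge\kappa$ for all $\zeta$. Since the forms are bounded, eventually $\Phi_\zeta(G_j)\ge\kappa/2$ for all $\zeta$. This contradiction proves the claim.

Call an index $a$ \emph{near} if $a\ge k_0$ and $\gamma_a\le\eta$. All large records are near. Fix a near index $a_0$. By Lemma~\ref{secant},
\begin{equation}\label{far}
\rho_k\le C\qquad\mbox{whenever $k\ge a_0$ and $k+1$ is not near.}
\end{equation}

\smallskip
\emph{Step 2: the secant terms.} We claim that
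\begin{equation}\label{gain}
\Phi_\zeta(Y_k)\le C\tau_k\qquad(k\ge a_0).
\end{equation}
If $k+1$ is not near, then $\Phi_\zeta(Y_k)\le C\|y_k\|^2\le C\tau_k$ by (\ref{far}). If $k+1$ is near, then $\xi_{k+1}\in\Lambda$, so (b), (\ref{shift}) and Lemma~\ref{secant} give
\[
\Phi_\zeta(Y_k)\le C\|\Pi_{\xi_{k+1}}y_k\|^2+C\gamma_{k+1}\|y_k\|^2\le C\tau_k.
\]

\smallskip
\emph{Step 3: excursions from the kink.} For $j>a_0$, let $a(j)$ be the largest near index not exceeding $j$. Call $j$ \emph{good} if $|G_j(x_{a(j)})|\le\eta$, and \emph{bad} otherwise. Near indices are good, since $G_j(x_j)=0$.

Suppose that $a\ge a_0$ is near and that none of $a+1,\dots,a'$ is near. Sum (\ref{energy}) over $a\le k<a'$ and evaluate at $x_a$. Since $E_a(x_a)=0$ and $E_{a'}(x_a)\ge0$, inequality (\ref{far}) yields
\[
\sum_{j=a+1}^{a'}w_jG_j(x_a)^2\le\sum_{k=a}^{a'-1}\frac{Y_k(x_a)^2}{\tau_k}\le C\sum_{k=a}^{a'-1}\rho_k\le C(a'-a).
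\]
Adding these inequalities over the maximal such stretches in $[a_0,N]$, and dividing by $\eta^2$, we obtain
\begin{equation}\label{bad}
\sum_{a_0<j\le N,\ j\text{ bad}}w_j\le CN.
\end{equation}

\smallskip
\emph{Step 4: testing at a record.} Let $N>a_0$ be a near record, and take $\zeta=\xi_N$. Write $P_N=\sum_ip_ip_i^T$, so that $E_N=\sum_i\bigl(p_i^T(\cdot-x_N)\bigr)^2$. By (a), (\ref{shift}) and (\ref{record}),
\[
\langle E_N,\Phi_\zeta\rangle\ge-C\gamma_N\sum_i\|p_i\|^2=-C\gamma_N\tr P_N\ge-CN.
\]
Now pair (\ref{energy}) with this one form and sum over $a_0\le k<N$. Using (\ref{gain}), we find
\[
\sum_{j=a_0+1}^Nw_j\Phi_\zeta(G_j)=\langle E_{a_0},\Phi_\zeta\rangle-\langle E_N,\Phi_\zeta\rangle+\sum_{k=a_0}^{N-1}\frac{\Phi_\zeta(Y_k)}{\tau_k}\le CN.
\]
The numbers $\Phi_\zeta(G_j)$ are bounded, and by (\ref{good}) they are at least $\kappa/2$ for good $j$. Together with (\ref{bad}), this gives $\sum_{j\le N}w_j\le CN$, as required.
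\end{proof}

It remains to construct certificates. We take the tangential equation of a paraboloid that touches the kink at $\zeta$ and lies on its convex side. This form is positive on hyperplanes that cut the paraboloid and negative on those that miss it. Tangent hyperplanes of the kink never cut the paraboloid, while hyperplanes sufficiently transversal to the kink always do.

\begin{lem}\label{paraboloid}
Fix affine coordinates $(u,v,z)\in\R^{n-m}\times\R\times\R^{m-1}$. Let $q\colon\R^{n-m}\to\R$ be $C^2$, with $\sigma I\preceq\nabla^2q\preceq LI$ everywhere and $\sigma>0$, and put $\omega=\sqrt{L(L-\sigma)}$. Then there are quadratic forms $\Phi_\zeta$, depending continuously on the point $\zeta=(u_0,q(u_0),0)$, with the following property.

Suppose that an affine function $\ell$ vanishes at $(u,q(u),0)$. Let $b=\partial\ell/\partial v$, and let $t$ be the gradient at $u$ of the function $\ell(\cdot,q(\cdot),0)$. Then
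\begin{equation}\label{upper}
\Phi_\zeta(\ell)\le\frac L\sigma\|t\|^2.
\end{equation}
If in addition $\|t\|\ge2\omega|b|\,\|u-u_0\|$, then
\begin{equation}\label{lower}
\Phi_\zeta(\ell)\ge\|t\|\bigl(\|t\|-2\omega|b|\,\|u-u_0\|\bigr).
\end{equation}
\end{lem}

\begin{proof}
Define
\[
Q(u)=q(u_0)+\nabla q(u_0)^T(u-u_0)+\frac L2\|u-u_0\|^2.
\]
Writing $a=\nabla_u\ell$, set
\[
\Phi_\zeta(\ell)=\|a+b\nabla Q(u)\|^2-2Lb\,\ell(u,Q(u),0).
\]
The right side has zero gradient with respect to $u$. It therefore defines a quadratic form in $\ell$ alone, depending continuously on $u_0$.

Put $r=Q-q$ and $\Delta=L-\sigma$. Then $0\preceq\nabla^2r\preceq\Delta I$, and both $r$ and $\nabla r$ vanish at $u_0$. Hence $r\ge0$ and
\begin{equation}\label{remainder}
\|\nabla r(u)\|^2\le2\Delta\,r(u),\qquad r(u)\le\frac\Delta2\|u-u_0\|^2.
\end{equation}
For $\Delta>0$, the first inequality follows by evaluating $r$ at $u-\nabla r(u)/\Delta$. If $\ell$ vanishes at $(u,q(u),0)$, then, since $t=a+b\nabla q(u)$,
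\[
\Phi_\zeta(\ell)=\|t+b\nabla r(u)\|^2-2Lb^2r(u).
\]
When $\Delta=0$ this equals $\|t\|^2$, and both conclusions hold. Otherwise, since $\sigma+\Delta=L$,
\[
\|t+b\nabla r(u)\|^2\le\frac L\sigma\|t\|^2+\frac L\Delta b^2\|\nabla r(u)\|^2\le\frac L\sigma\|t\|^2+2Lb^2r(u),
\]
which proves (\ref{upper}). Finally, put $\chi=\omega|b|\,\|u-u_0\|$. Since $\Delta\le\omega$, the inequalities (\ref{remainder}) give $\|b\nabla r(u)\|\le\chi$ and $2Lb^2r(u)\le\chi^2$. For $\|t\|\ge2\chi$ we deduce $\Phi_\zeta(\ell)\ge(\|t\|-\chi)^2-\chi^2$, which is (\ref{lower}).
\end{proof}

We apply this lemma on bounded parts of $M$ where $Dc$ has rank $m$ and $M$ coincides with the graph of $q$. There the forms automatically satisfy conditions (a) and (b) of Definition~\ref{certificate}. Condition (a) follows from (\ref{lower}) with $u=u_0$. Condition (b) follows from (\ref{upper}), because the components of $t$ are derivatives of $\ell$ along bounded tangent vectors.

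For condition (c), put $F(u)=\varphi(u,q(u),0)=f(u,q(u),0)$. If $\xi=(u,q(u),0)$ and $\nabla\ell\in\partial f(\xi)$, then $\xi$ minimizes $f-\ell$. Restricting to $M$ shows that
\begin{equation}\label{tangent}
t=\nabla F(u).
\end{equation}

Near an elliptic point we may take $\omega$ as small as we please. Indeed, in Definition~\ref{elliptic} the function $q(u)-\frac12\|u\|^2$ vanishes at zero along with its first two derivatives. Multiply it by $\vartheta(u/\varrho)$, where $\vartheta$ is a smooth compactly supported function equal to one near zero. The Hessian of the product tends uniformly to zero as $\varrho\downarrow0$. Adding back $\frac12\|u\|^2$ gives a function on all of $\R^{n-m}$ that agrees with $q$ near zero and has Hessian uniformly as close to $I$ as we wish.

\begin{proof}[Proof of Theorem~\ref{main}]
Assume $f(x^*)=0$, and use the coordinates of Definition~\ref{elliptic}. By (\ref{qg}), the $C^2$ function $F$ has zero gradient and positive definite Hessian at zero. Hence there are constants $\alpha_1,\alpha_2>0$ such that, for small $u$,
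\[
\alpha_1\|u\|^2\le F(u)\le\alpha_2\|u\|^2\qquad\mbox{and}\qquad\|\nabla F(u)\|\ge\alpha_1\|u\|.
\]
Let $\beta>0$ bound $|\partial\ell/\partial v|$ for all affine $\ell$ whose gradient is a subgradient of $f$ at a point near $x^*$. Put $K=1+\sqrt{2\alpha_2/\alpha_1}$, and modify $q$ away from zero so that Lemma~\ref{paraboloid} applies with
\[
\omega\le\frac{\alpha_1}{4\beta K}.
\]
By (\ref{qg}) and convexity, the level sets $\{x\in U:f(x)\le2\epsilon\}$ are compact for small $\epsilon>0$ and shrink to $x^*$. Fix $\epsilon$ so that this level set is compact and lies in an open neighborhood of $x^*$ on which $Dc$ has rank $m$, the kink is the graph of $q$, and the bounds above hold.

Consider a BFGS sequence with $f(x_0)<\epsilon$. Assumption~\ref{setting} holds, with $\Omega$ the level set just chosen. Suppose that $\bar f>0$. The set
\[
\Lambda=\{\zeta\in M:f(\zeta)<2\bar f\}
\]
is a neighborhood of $\Gamma$ in $M$, and it lies in $\Omega$. Take $\zeta=(u_0,q(u_0),0)\in\Lambda$ and $\xi=(u,q(u),0)\in\Gamma$. Since $F(u)=\bar f$, we have
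\[
\alpha_1\|u_0\|^2\le2\bar f\le2\alpha_2\|u\|^2,
\]
and hence $\|u-u_0\|\le K\|u\|$. If $\ell(\xi)=0$ and $\nabla\ell\in\partial f(\xi)$, then (\ref{tangent}) gives
\[
2\omega|b|\,\|u-u_0\|\le\frac{\alpha_1}2\|u\|\le\frac12\|t\|.
\]
Inequality (\ref{lower}) now yields
\[
\Phi_\zeta(\ell)\ge\frac12\|t\|^2\ge\frac{\alpha_1^2\bar f}{2\alpha_2}>0.
\]
Thus $\Gamma$ has a certificate, contradicting Proposition~\ref{criterion}. We conclude that $f(x_k)\to0$, and so $x_k\to x^*$.
\end{proof}

For a maximum of two convex functions the hypotheses simplify.

\begin{cor}\label{two}
Let $f_1,f_2\colon U\to\R$ be convex and $C^2$, where $n\ge2$. Suppose that $x^*$ minimizes $f=\max\{f_1,f_2\}$ but minimizes neither $f_1$ nor $f_2$. Suppose also that $\nabla^2f_1(x^*)-\nabla^2f_2(x^*)$ is positive definite or negative definite on the hyperplane $\nabla f_1(x^*)^\perp$. Then every BFGS sequence starting in some fixed neighborhood of $x^*$ converges to $x^*$.
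\end{cor}

\begin{proof}
Both pieces are active at $x^*$, and both gradients there are nonzero. Optimality gives weights $\lambda_1,\lambda_2>0$, summing to one, such that $\psi=\lambda_1f_1+\lambda_2f_2$ has zero gradient at $x^*$. Put $h=f_1-f_2$. Then $\nabla h(x^*)$ is a nonzero multiple of $\nabla f_1(x^*)$, so the kink is elliptic at $x^*$.

Both Hessians at $x^*$ are positive semidefinite, and their difference is definite on $\nabla h(x^*)^\perp$. Hence one of them is positive definite on that hyperplane, and so is $\nabla^2\psi(x^*)$. With $\lambda=\min\{\lambda_1,\lambda_2\}$, near $x^*$ we have
\[
f\ge\psi+\lambda|h|\ge\psi+\lambda h^2.
\]
At $x^*$ the last function has value $f(x^*)$, zero gradient, and positive definite Hessian. Thus (\ref{qg}) holds, and Theorem~\ref{main} applies.
\end{proof}

\begin{cor}\label{penalty}
Let $f_0,h\colon U\to\R$ be convex and $C^2$, where $n\ge2$. Suppose that a point $x^*$ and a multiplier $\lambda>0$ satisfy
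\[
h(x^*)=0,\qquad\nabla h(x^*)\ne0,\qquad\nabla f_0(x^*)+\lambda\nabla h(x^*)=0,
\]
and that $\nabla^2h(x^*)$ is positive definite on $\nabla h(x^*)^\perp$. For each $K>\lambda$, every BFGS sequence for $f_0+K\max\{0,h\}$ starting in some fixed neighborhood of $x^*$ converges to $x^*$.
\end{cor}

\begin{proof}
Apply Corollary~\ref{two} to the functions $f_0$ and $f_0+Kh$, whose gradients at $x^*$ are $-\lambda\nabla h(x^*)$ and $(K-\lambda)\nabla h(x^*)$.
\end{proof}

The same construction restricts the possible limits far from the minimizer. We call a point $\xi\in M$ \emph{critical on $M$} if $\Pi_\xi\nabla\varphi(\xi)=0$.

\begin{cor}
Suppose that a BFGS sequence for a convex function of the form (\ref{form}) converges to a point $\bx\in M$ at which the kink is elliptic. Then $\bx$ is critical on $M$.
\end{cor}

\begin{proof}
Otherwise $\nabla F(0)\ne0$ in the coordinates of Definition~\ref{elliptic}, so $\bx$ is not a minimizer. A tail of the sequence satisfies Assumption~\ref{setting}, with $\Omega$ a small ball and $\Gamma=\{\bx\}$. By (\ref{lower}) and (\ref{tangent}), condition (c) holds for all $\zeta$ sufficiently near $\bx$. This contradicts Proposition~\ref{criterion}.
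\end{proof}

\section{Special constructions}\label{special}

Proposition~\ref{criterion} is not a local statement. It yields global convergence whenever we can build certificates on every nonoptimal level. Our first construction allows the kink to be any graph whose Hessian lies between two positive multiples of the identity, provided that the objective is sufficiently convex along it.

\begin{thm}\label{graph}
Let $\psi,q\colon\R^{n-m}\to\R$ be $C^2$ functions satisfying
\[
\sigma I\preceq\nabla^2q\preceq LI\qquad\mbox{and}\qquad\nabla^2\psi\succeq\alpha I
\]
everywhere, where $\sigma>0$, $\alpha\ge L$, and $\alpha>4\sqrt{L(L-\sigma)}$. Then every BFGS sequence for
\[
f(u,v,z)=\psi(u)+\sqrt{(v-q(u))^2+\|z\|^2}
\]
converges to the unique minimizer of $f$.
\end{thm}

The two conditions on $\alpha$ hold whenever $\alpha\ge4L$. When $\sigma=L$, they reduce to $\alpha\ge L$.

\begin{proof}
The function $f$ is the maximum of $\psi(u)-bq(u)+bv+e^Tz$ over unit vectors $(b,e)$, and each of these functions is convex because $\alpha\ge L$. The level sets of $f$ are compact, and its unique minimizer is $(u^*,q(u^*),0)$, where $u^*$ minimizes $\psi$. Assumption~\ref{setting} therefore holds, with $c=(v-q(u),z)$.

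Suppose that $\bar f>\min f$, and use the forms of Lemma~\ref{paraboloid}. Let $\xi=(u,q(u),0)$ and $\zeta=(u_0,q(u_0),0)$ both lie in $\Gamma$. Since $\psi(u)=\psi(u_0)=\bar f$, strong convexity gives $\|\nabla\psi(u)\|\ge\frac\alpha2\|u-u_0\|$. Consequently
\[
\|\nabla\psi(u)\|-2\omega\|u-u_0\|\ge\Bigl(1-\frac{4\omega}\alpha\Bigr)\|\nabla\psi(u)\|>0.
\]
By compactness, the left side remains bounded away from zero for $\xi\in\Gamma$ and $\zeta$ in a bounded neighborhood $\Lambda$ of $\Gamma$ in $M$. Since $f$ is $1$-Lipschitz in $v$, all its subgradients have $|b|\le1$. Condition (c) now follows from (\ref{lower}) and (\ref{tangent}), contradicting Proposition~\ref{criterion}.
\end{proof}

Taking $m=1$ and $\psi=q=\|\cdot\|^2$ settles the example in the introduction.

\begin{cor}
For every $n\ge2$, all BFGS sequences for the function (\ref{bent}) converge to zero.
\end{cor}

When the kink is itself a quadric, a single form serves at all of its points, and ordinary convexity of $f$ is enough. By an \emph{elliptic quadric} of dimension $p$ we mean a set that, in suitable affine coordinates $(x',z)\in\R^{p+1}\times\R^{n-p-1}$, has the equations
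\[
z=0\qquad\mbox{and}\qquad(x',1)^TJ\,(x',1)=0,
\]
where $J$ is an invertible symmetric matrix with exactly one negative eigenvalue. These sets are the ellipsoids, the elliptic paraboloids, and the hyperboloids of two sheets.

\begin{thm}\label{quadric}
Under Assumption~\ref{setting}, suppose that $M$ is contained in an elliptic quadric of dimension $n-m$. Then either $f(x_k)\to\min f$, or some cluster point of $(x_k)$ is critical on $M$.
\end{thm}

\begin{proof}
For an affine function $\ell$, write $\ell(x',0)=l^T(x',1)$, and define $\Phi(\ell)=l^TJ^{-1}l$. Let $\Lambda$ be a bounded neighborhood of $\Gamma$ in $M$ on which $Dc$ has rank $m$. For $\xi=(\xi',0)\in\Lambda$, the nonzero vector $l_\xi=J(\xi',1)$ satisfies
\[
l_\xi^TJ^{-1}l_\xi=0\qquad\mbox{and}\qquad l^TJ^{-1}l_\xi=\ell(\xi).
\]
A nondegenerate form with one negative eigenvalue is positive semidefinite on the orthogonal complement of a nonzero null vector, and its kernel there is spanned by that vector. Thus $\ell(\xi)=0$ implies $\Phi(\ell)\ge0$, with equality exactly when $l$ is a multiple of $l_\xi$. In particular the constant family $\Phi_\zeta=\Phi$ satisfies (a).

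Within the subspace $z=0$, the vector $l_\xi$ defines the tangent hyperplane of the quadric at $\xi$. Since the dimensions agree, this hyperplane is the affine tangent space of $M$. If $\ell(\xi)=0$, then $\ell$ agrees on this space with
\[
\ell_0=(\Pi_\xi\nabla\ell)^T(\cdot-\xi).
\]
The vectors $l$ belonging to $\ell$ and $\ell_0$ therefore differ by a multiple of $l_\xi$, and so $\Phi(\ell)=\Phi(\ell_0)$. This proves (b). It also shows that $\Phi(\ell)>0$ whenever $\Pi_\xi\nabla\ell\ne0$.

As in (\ref{tangent}), every $g\in\partial f(\xi)$ satisfies $\Pi_\xi g=\Pi_\xi\nabla\varphi(\xi)$. If no point of $\Gamma$ is critical on $M$, then (c) follows from compactness of the set $\{(\xi,g):\xi\in\Gamma,\ g\in\partial f(\xi)\}$. Proposition~\ref{criterion} then gives $\bar f=\inf f$, and this infimum is attained at any cluster point.
\end{proof}

\begin{cor}
Let $a\in\R^n$ be nonzero, where $n\ge2$, and let $K\ge\frac12\|a\|$. Every BFGS sequence for
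\[
f(x)=a^Tx+K\max\{0,\|x\|^2-1\}
\]
converges to $-a/\|a\|$.
\end{cor}

\begin{proof}
The function $f$ is bounded below by the strongly convex function $a^Tx+\frac12\|a\|(\|x\|^2-1)$, with equality at the minimizer $-a/\|a\|$ of the latter. Hence $f$ has compact level sets, and this point is its unique minimizer.

The kink is the unit sphere, on which the critical points are $\pm a/\|a\|$. By Theorem~\ref{quadric}, we need only exclude the case $\bar f=\|a\|$. In that case $f(x_k)>\|a\|$ for all $k$, so every iterate lies outside the closed unit ball. Then $(x_k)$ is also a BFGS sequence for the smooth function $a^Tx+K(\|x\|^2-1)$, whose minimum value is at most $-\|a\|$. This contradicts Theorem~\ref{powell}.
\end{proof}

The sign of the curvature enters these arguments through condition (b), which reflects the fact that a tangent hyperplane of an elliptic kink does not meet the kink again nearby. We have proved nothing about saddle-shaped kinks, about kinks whose curvature is only semidefinite, or about maxima with three or more active pieces. Our argument also gives no rate of convergence.

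\begin{thebibliography}{9}

\bibitem{BN}
R.H. Byrd and J. Nocedal.
A tool for the analysis of quasi-Newton methods with application to unconstrained minimization.
\emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.

\bibitem{gebken}
B. Gebken.
Technical results on the convergence of quasi-Newton methods for nonsmooth optimization.
arXiv:2511.03296, 2025.

\bibitem{GL}
J. Guo and A.S. Lewis.
BFGS convergence to nonsmooth minimizers of convex functions.
arXiv:1703.06690, 2017.
Published as: Nonsmooth variants of Powell's BFGS convergence theorem.
\emph{SIAM J. Optim.}, 28:1301--1311, 2018.

\bibitem{LO}
A.S. Lewis and M.L. Overton.
Nonsmooth optimization via quasi-Newton methods.
\emph{Math. Program.}, 141:135--163, 2013.

\bibitem{NW}
J. Nocedal and S.J. Wright.
\emph{Numerical Optimization}.
Springer, New York, second edition, 2006.

\bibitem{powell}
M.J.D. Powell.
Some global convergence properties of a variable metric algorithm for minimization without exact line searches.
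In \emph{Nonlinear Programming}, SIAM--AMS Proceedings IX, pages 53--72. American Mathematical Society, Providence, 1976.

\bibitem{xie}
Y. Xie.
BFGS on convex nonsmooth functions: convergence and failure.
arXiv:2611.39599, 2026.

\bibitem{XW}
Y. Xie and A. W\"achter.
On the convergence of BFGS on a class of piecewise linear non-smooth functions.
arXiv:1712.08571, 2017.

\end{thebibliography}

\end{document}
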